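\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ns}{\mathsf{N}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\avg}{\operatorname{avg}}
\def\alg{\texttt{RFPO}}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Trade-off between Interaction and Communication in Federated Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Reinforcement Learning (FRL) spends communication in order to save interaction time. We determine the optimal rate of this exchange, up to logarithmic factors. Consider $N$ agents that seek a policy with squared gradient norm at most $\epsilon$ in a smooth class with $d$ parameters and horizon $H$. If they collect $t$ episodes each, in parallel, and upload $B$ bits in total, then in the high-dimensional regime the optimal frontier is
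\[
t\cdot B=\tilde\Theta\big(dH^6\epsilon^{-2}\big).
\]
The frontier extends from the single-agent time $H^{9/2}\epsilon^{-3/2}$ down to $\max\{H^{9/2}\epsilon^{-3/2}/N,\,H^{3/2}\epsilon^{-1/2}\}$, and no amount of communication gives a smaller time. In particular, linear speedup costs $\tilde\Theta(dH^{3/2}\epsilon^{-1/2})$ bits per agent, whereas momentum-based methods upload order $\epsilon^{-1}$ vectors. The upper bound is attained by a new algorithm, \alg{}, which needs no assumption on importance weights. The lower bound holds in finite Markov decision processes with two actions. It covers all protocols, including those that use whole trajectories, explore outside the policy class, and encode their messages arbitrarily.
\end{abstract}

\section{Introduction}

In \emph{Federated Reinforcement Learning} (FRL), agents explore separate copies of an environment and train one policy with the help of a server. Episodes on a physical system take time, and $N$ agents can collect them $N$ times faster than one. The price is the traffic on their uplinks. Yue et al.~\cite{yue} set out to minimize both costs. Their algorithm, \texttt{MFPO}, finds a policy with squared gradient norm at most $\epsilon$ from $\tilde{\mathcal O}(N^{-1}\epsilon^{-3/2})$ episodes per agent, while each agent uploads $\tilde{\mathcal O}(\epsilon^{-1})$ vectors of dimension $d$.

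Such a guarantee does not tell us how much communication a given speedup \emph{requires}. Lower bounds from supervised optimization do not settle this, for three reasons. First, they expose the objective through a gradient oracle, whereas an agent sees trajectories, knows its policy class, and can reweight one trajectory to evaluate many policies. Second, lower bounds on compressed nonconvex optimization usually fix the compressor and restrict the iterates. Third, a return is bounded, so it has near-stationary points of many kinds, including near-minima. A hard instance has to conceal all of them.

\textbf{Contributions.} We characterize the achievable pairs of interaction time $t$ and uploaded bits $B$. The horizon $H$, reward bound $R_{\max}$, policy smoothness $\beta$ and accuracy $\epsilon$ enter through one number,
\begin{equation}\label{eq:kappa}
\kappa\doteq H^{3/2}R_{\max}\beta/\sqrt\epsilon .
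\end{equation}
We give an algorithm, \emph{Relayed Federated Policy Optimization} (\alg{}), that uses any number $S\le\min\{N,\kappa^2\}$ of the agents. It takes $\mathcal O(\kappa^3/S)$ episodes and $\tilde{\mathcal O}(d\kappa)$ bits per active agent. Our main theorem is the converse. When $d\ge\kappa\ge H\ge\mathrm{polylog}(dN)$, every protocol that is faster than $\kappa^3$ by more than a polylogarithmic factor has $tB=\tilde\Omega(d\kappa^4)$, and every protocol has $t=\tilde\Omega(\kappa^3/N+\kappa)$. The bounds match simultaneously in $d$, $N$, $H$, $R_{\max}$, $\beta$ and $\epsilon$.

\section{Related Work}

Fan et al.~\cite{fan} obtain a sublinear speedup for federated policy gradient. Yue et al.~\cite{yue} and Wang et al.~\cite{wang} obtain linear speedup with order $\epsilon^{-1}$ rounds of full vectors, the latter also for heterogeneous environments. Lan et al.~\cite{lan} reduce the messages of natural policy gradient from $d^2$ to $d$ numbers per round. Salgia and Chi~\cite{salgia} establish a sample--communication trade-off for a family of tabular Q-learning algorithms. For a single agent, Montenegro et al.~\cite{montenegro} reuse trajectories to get a dimension-dependent $\tilde{\mathcal O}(\epsilon^{-1})$ rate when importance weights have uniformly bounded variance. Paczolay et al.~\cite{paczolay} attain $\mathcal O(\epsilon^{-3/2})$ without that assumption. They prove a matching lower bound in a black-box model that hides states and actions, and note that it does not directly apply when trajectories are observed.

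The closest communication lower bound is due to Tyurin~\cite{tyurin}. It concerns workers with a common stochastic gradient oracle, zero-respecting algorithms, and random sparsification. Bounds for arbitrary messages are known for mean estimation~\cite{zhang,braverman}, where the whole mean must be output. Here we must charge for about $\kappa$ successive $d$-dimensional means, although the output is a single vector.

We build on several earlier ideas. \alg{} uses the recursive gradient estimator of \cite{sarah,spider}. Letting one worker take the local steps comes from \cite{murata,patel}, where it saves rounds in supervised learning. The chain structure of our hard instance descends from \cite{carmon,arjevani}. Peng et al.~\cite{peng} hide a sign vector behind weakly biased data at each link of a chain, to prove a query lower bound for finite sums. Our information bound uses reverse hypercontractivity~\cite{borell}, in the spirit of \cite{liu}; we prove the version that we need.

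\section{Federated Reinforcement Learning}

The environment is a \emph{Markov Decision Process} (MDP) with horizon $H$, rewards in $[0,R_{\max}]$, and discount factor $\gamma\in(0,1]$. A known policy class $\{\pi_\theta:\theta\in\R^d\}$ induces laws $p(\tau|\theta)$ on trajectories $\tau=(s_1,a_1,\dots,s_H,a_H)$. With $R(\tau)\in[0,HR_{\max}]$ the return of $\tau$, the objective is $J(\theta)\doteq\E_{\tau\sim p(\cdot|\theta)}[R(\tau)]$.

As in \cite{yue}, $N$ agents have independent copies of one unknown MDP, and the server has none. A \emph{$(t,B)$-protocol} runs for $t$ time slots. In each slot, every agent may play one episode in any way it likes, and it observes all states, actions and rewards. Before, between and after the slots, the parties may exchange any number of messages. The server decides who uploads the next bit and when the next slot begins. A bit may be any function of what its sender has seen. At most $B$ bits are uploaded in total, and the server then outputs $\hat\theta$. Computation, shared and private randomness, and messages from the server are free. Thus $t$ is the parallel interaction time, and each agent takes at most $Ht$ actions.

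\section{RFPO: Relayed Federated Policy Optimization}

For a trajectory drawn from an \emph{anchor} policy $\pi_{\bar\theta}$, define
\[
f(\theta;\tau)\doteq R(\tau)\,w(\theta;\tau),\qquad
w(\theta;\tau)\doteq\prod_{h=1}^H\frac{\pi_\theta(a_h|s_h)}{\pi_{\bar\theta}(a_h|s_h)} .
\]
This is an unbiased estimate of $J(\theta)$, and it has moderate variance in a ball around $\bar\theta$ whose radius does not depend on $\epsilon$. The agents can therefore collect, all at once, the data needed to cross that ball. They then take turns in using it.

\alg{} activates $S=\ell^2$ agents and splits them into $\ell$ cohorts of size $\ell$, each with one leader. It runs for $M$ epochs. At the start of an epoch, the server's parameter $\theta$ becomes the anchor $\bar\theta$, and every active agent collects three batches of $D$ trajectories from $\pi_{\bar\theta}$. Each agent uploads the mean of $\nabla f(\bar\theta;\tau)$ over its first batch, and the server averages these into a direction $u$. The cohorts then perform the following two phases, one cohort after another.

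\textbf{\emph{1) Local phase:}} The leader sets $(\theta_0,u_0)=(\theta,u)$. Using its second batch $\tau_0,\dots,\tau_{D-1}$, it computes
\begin{equation}\label{eq:local}
\theta_{j+1}=\theta_j+\alpha\frac{u_j}{\|u_j\|},\qquad
u_{j+1}=u_j+\nabla f(\theta_{j+1};\tau_j)-\nabla f(\theta_j;\tau_j),
\end{equation}
where $0/\|0\|$ is any unit vector. It uploads $\theta'=\theta_D$.

\textbf{\emph{2) Global phase:}} Each member of the cohort uploads the mean of $\nabla f(\theta';\tau)-\nabla f(\theta;\tau)$ over its third batch. The server adds the average of these vectors to $u$ and replaces $\theta$ by $\theta'$.

Every agent uploads at most three vectors per epoch. Uploads are rounded as specified in the proof of Theorem~\ref{thm:upper}.

\begin{algorithm}[ht]
Choose one of the $M\ell D$ local steps uniformly at random\;
\For{epoch $=1$ \KwTo $M$}{
 Every active agent collects $3D$ trajectories at the anchor\;
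 The server forms $u$ from the first batches\;
 \For{cohort $=1$ \KwTo $\ell$}{
  The leader runs \eqref{eq:local} and uploads $\theta'$\;
  The cohort uploads its corrections, and the server updates $(\theta,u)$\;
 }
}
The starting point of the chosen step is uploaded and returned as $\hat\theta$\;
\caption{\alg{}}
\end{algorithm}

\section{Theoretical Analysis}

We state the assumption and the results, and then prove the upper and lower bounds in turn.

\subsection{Notations and Assumptions}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $[n]=\{1,\dots,n\}$ and $\Lambda\doteq\ln(2dN)$. Information is measured in nats.

\begin{definition}
A parameter $\theta$ is an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) if $\|\nabla J(\theta)\|^2\le\epsilon$. A protocol \emph{succeeds} on an MDP if it returns an $\epsilon$-FOSP with probability at least $2/3$.
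\end{definition}

\begin{assumption}\label{as:policy}
For all $\theta,s,a$, we have $\|\nabla_\theta\log\pi_\theta(a|s)\|\le\beta$ and $\|\nabla^2_\theta\log\pi_\theta(a|s)\|\le\beta^2$.
\end{assumption}

This is Assumption~1 of \cite{yue}, with $\beta=\max\{\beta_1,\sqrt{\beta_2}\}$. We do not impose their second assumption, which includes a uniform bound on the variance of the importance weights between all pairs of policies.

\subsection{Main Results}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:policy} hold, let $\kappa\ge1$, and let $S\le\min\{N,\kappa^2\}$ be a perfect square. With suitable $\alpha,D,M$, \alg{} succeeds on every MDP using $t=\mathcal O(\kappa^3/S)$ slots, $\mathcal O(d\kappa\log(2\kappa))$ uploaded bits per active agent, and $\mathcal O(\sqrt S\kappa)$ communication rounds. The hidden constants are absolute.
\end{theorem}

\begin{theorem}\label{thm:lower}
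There is an absolute constant $C_1$ with the following property. Suppose $d\ge\kappa\ge H\ge C_1\Lambda^{14}$, and put $\lambda\doteq C_1\Lambda^{29}$. There are a policy class satisfying Assumption~\ref{as:policy} and a finite family of finite MDPs, with two actions and $\gamma=1$, such that every $(t,B)$-protocol that succeeds on the whole family satisfies
\[
t\ge\frac1\lambda\max\Big\{\frac{\kappa^3}{N},\,\kappa\Big\},
\qquad\text{and, if } t\le\frac{\kappa^3}{\lambda},\qquad
t\cdot B\ge\frac{d\kappa^4}{\lambda}.
\]
\end{theorem}

Choosing $S$ of order $\kappa^3/t$ in Theorem~\ref{thm:upper} gives the frontier.

\begin{corollary}
In the regime of Theorem~\ref{thm:lower}, let $C\max\{\kappa^3/N,\kappa\}\le t\le\kappa^3/\lambda$. The number of uploaded bits that is necessary and sufficient, in the worst case, to succeed within $t$ slots is
\[
\tilde\Theta\Big(\frac{d\kappa^4}{t}\Big)=\tilde\Theta\Big(\frac{dH^6R_{\max}^4\beta^4}{t\,\epsilon^2}\Big).
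\]
\end{corollary}

\noindent\textbf{\emph{Remarks.}} Up to logarithms, linear speedup is possible exactly when $N\le\kappa^2$, and it costs $d\kappa$ bits per agent. In terms of $\epsilon$, \alg{} lowers the upload of \texttt{MFPO} from $\epsilon^{-1}$ to $\epsilon^{-1/2}$ vectors and never needs more than order $\epsilon^{-1}$ rounds. The cost also jumps at the slow end of the frontier. With $C\kappa^3$ slots, one agent can work alone and upload only its answer. Saving a polylogarithmic factor of that time already costs $\tilde\Omega(d\kappa)$ bits. Finally, the case $N=1$ gives a lower bound of $\tilde\Omega(H^{9/2}\epsilon^{-3/2})$ episodes when trajectories are observed.

\subsection{Detailed Proofs}

\subsubsection{The upper bound}

Put $r\doteq1/(\beta\sqrt H)$, $G\doteq C_0H^{3/2}R_{\max}\beta$ and $L\doteq G/r$, where $C_0$ is a large absolute constant.

\begin{lemma}\label{lem:moments}
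Let $\tau\sim p(\cdot|\bar\theta)$, and let $\theta,\theta'$ be within distance $r$ of $\bar\theta$. Then $\E\nabla f(\theta;\tau)=\nabla J(\theta)$ and
\[
\E\|\nabla f(\theta;\tau)\|^2\le G^2,\qquad
\E\|\nabla f(\theta;\tau)-\nabla f(\theta';\tau)\|^2\le L^2\|\theta-\theta'\|^2 .
\]
In particular, $J$ is $G$-Lipschitz and $L$-smooth.
\end{lemma}
\begin{proof}
Each factor $\zeta$ of $w$ has conditional mean $1$ and satisfies $|\ln\zeta|\le H^{-1/2}$. From $\zeta^3=1+3(\zeta-1)+(\zeta+2)(\zeta-1)^2$ we get $\E w^3\le(1+20/H)^H\le e^{20}$. Write $\E_\theta$ for expectation under $p(\cdot|\theta)$. For any $Y\ge0$, Cauchy--Schwarz gives
\[
\E[w^2Y]=\E_\theta[wY]\le(\E w^3)^{1/2}(\E_\theta Y^2)^{1/2}\le e^{10}(\E_\theta Y^2)^{1/2}.
\]
Under $p(\cdot|\theta)$, the score $Z=\sum_h\nabla\log\pi_\theta(a_h|s_h)$ is a sum of martingale differences of norm at most $\beta$. The Azuma inequality in Hilbert space~\cite{pinelis} gives $\Pr(\|Z\|\ge z)\le2e^{-z^2/(2H\beta^2)}$, so $\E_\theta\|Z\|^8\le C(H\beta^2)^4$. Moreover,
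\[
\|\nabla f\|\le HR_{\max}w\|Z\|,\qquad \|\nabla^2f\|\le HR_{\max}w(\|Z\|^2+H\beta^2).
\]
Hence $\E\|\nabla f\|^2\le G^2$ and $\E\|\nabla^2f\|^2\le L^2$ throughout the ball. Integrating the Hessian along a segment gives the second inequality. The derivatives of $f$ are bounded on the ball uniformly in $\tau$, so $J=\E f$ can be differentiated under the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
M=\lceil6\kappa\rceil,\quad D=\Big\lceil\frac{(66C_0\kappa)^2}{S}\Big\rceil,\quad
\alpha=\frac r{\ell D},\quad \sigma\doteq\frac G{\sqrt{SD}}\le\frac{\sqrt\epsilon}{66}.
\]
An uploaded parameter lies in the ball of radius $r/\ell$ around the start of its local phase. It is rounded to a net of that ball with mesh $\alpha\sigma/G$. Thus all iterates of an epoch stay within distance $r$ of the anchor. Any other upload is replaced by $0$ if its norm exceeds $(\ell+1)G^2/\sigma$, and is otherwise rounded to a net with mesh $\sigma/(\ell+1)$. Its second moment is at most $G^2$, so the expected norm of its encoding error is at most $2\sigma/(\ell+1)$. All these nets have at most $(2\kappa)^{Cd}$ points. This gives the bound on bits. There are $3DM$ slots and $\mathcal O(\ell M)$ rounds.

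Fix a local step. The error $u_j-\nabla J(\theta_j)$ consists of encoding errors, of total expected norm at most $2\sigma$, and sampling errors. The sampling errors come from the first batches, the earlier global phases of the epoch, and the earlier steps of this leader. Each trajectory is used in only one update, at points chosen independently of it given the anchor. These errors are therefore martingale differences. By Lemma~\ref{lem:moments}, their sum has second moment at most
\[
\frac{G^2}{SD}+\ell\cdot\frac{(Lr/\ell)^2}{\ell D}+D(L\alpha)^2=3\sigma^2 .
\]
So $\E\|u_j-\nabla J(\theta_j)\|\le4\sigma$. Smoothness gives
\[
J(\theta_{j+1})\ge J(\theta_j)+\alpha\|\nabla J(\theta_j)\|-2\alpha\|u_j-\nabla J(\theta_j)\|-L\alpha^2/2,
\]
and $L\alpha\le\sigma$. Rounding $\theta'$ lowers $J$ by at most $\alpha\sigma$ per local phase. Rounding the output changes its gradient by at most $\sigma$. Summing over all steps, whose total length is $Mr$, we obtain
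\[
\E\|\nabla J(\hat\theta)\|\le\frac{HR_{\max}}{Mr}+11\sigma\le\frac{\sqrt\epsilon}{3}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsubsection{The cost of finding one key}

We turn to Theorem~\ref{thm:lower}. The hard MDP holds $T\approx\kappa$ secret sign vectors $v_1,\dots,v_T$ of length $m\approx d$. Each vector has a short key, and an agent must present the key of $v_{j-1}$ to obtain a noisy sample of $v_j$. We first show that finding a key takes essentially as much communication as estimating the whole vector. We then arrange that every stationary policy reveals the last key.

From now on, fix
\[
K=Nd^5,\qquad q=\lceil400\ln(2K)\rceil,\qquad \omega=\lfloor\sqrt H/q^5\rfloor .
\]
Let $T+1$ be the largest power of two not exceeding $\kappa/q^7$, and let $m=d-Tq$. We have $q\le C\Lambda$. For $C_1$ large, $q$ and $m$ exceed any prescribed absolute constant, and
\begin{equation}\label{eq:params}
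\omega\ge16,\quad T\ge\frac{\kappa}{4q^7}\ge\max\{\omega^2,\sqrt H\},\quad
\log_2(T+1)\le q,\quad m\ge\frac d2,\quad NK\le e^{m/1000}.
\end{equation}

On $\R^m$ and $\R^q$ we use the \emph{normalized} inner product $\langle x,x'\rangle=\avg_l x_lx'_l$, with norm $|\cdot|$. Greedy selection and Hoeffding's inequality give a code $V\subset\{\pm1\}^m$ with at least $e^{m/8}$ words and with $|v-v'|\ge1$ for distinct words. Let $\Ns_\rho(v)$ be the law on $\{\pm1\}^m$ with independent coordinates and mean $\rho v$. Its Kullback--Leibler divergence from the uniform law is at most $m\rho^2$. Put $\rho_0=10^{-3}$.

Suppose that, given $v$, the agents hold independent inputs $X_1,\dots,X_N\sim\Ns_\rho(v)$ and run a deterministic protocol. Let $\Pi$ be the string of uploaded bits. The inputs that produce a given value of $\Pi$ form a product set $A_1\times\dots\times A_N$. That value therefore has probability
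\begin{equation}\label{eq:rect}
P_v(\Pi)=\prod\nolimits_i\Ns_\rho(v)(A_i).
\end{equation}

\begin{lemma}\label{lem:capacity}
If $\rho\le\rho_0$ and at most $b$ bits are uploaded, then for every prior on $v$,
\[
I(v;\Pi)\le10^{-4}m+64\cdot10^4\rho^2b .
\]
\end{lemma}
\begin{proof}
Put $s=100\rho\le1/8$ and $p=1-32s^2\ge1/2$. Fix $v$, draw $v'\sim\Ns_{1/100}(v)$, and draw $X\sim\Ns_s(v')$. Then $X\sim\Ns_\rho(v)$. We claim that every positive function $g$ satisfies
\begin{equation}\label{eq:reverse}
\E_{v'}\ln\E[g(X)\mid v']\ge\tfrac1p\ln\E[g(X)^p].
\end{equation}
For one coordinate, scale $g$ so that $g(x)=1+ax$ with $|a|<1$, and let $\bar g=\E g(X)$. The second derivative of $\ln$ is at least $-4$ on $[1/2,\infty)$, so the left side is at least $\ln\bar g-2a^2s^2$. The second derivative of $y^p$ is at most $-p(1-p)/4$ on $(0,2]$, so $\E g^p\le\bar g^p-p(1-p)\mathrm{Var}(g)/8$. Since $\mathrm{Var}(g)\ge3a^2/4$ and $\bar g^p\le3/2$, the right side of \eqref{eq:reverse} is at most $\ln\bar g-(1-p)a^2/16=\ln\bar g-2a^2s^2$.

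For more coordinates, put $\tilde g(x_m)=\E[g(X_{<m},x_m)\mid v'_{<m}]$. The one-coordinate case, convexity of log-sum-exp, and induction show in turn that the left side of \eqref{eq:reverse} is at least
\[
\E_{v'_{<m}}\tfrac1p\ln\E_{X_m}\tilde g(X_m)^p
\ \ge\ \tfrac1p\ln\E_{X_m}\exp\big(p\,\E_{v'_{<m}}\ln\tilde g(X_m)\big)
\ \ge\ \tfrac1p\ln\E g(X)^p .
\]
This proves \eqref{eq:reverse}. By continuity, it also holds for indicators of nonempty sets.

Let $P'_{v'}$ be the law of $\Pi$ when the inputs are independent draws from $\Ns_s(v')$. Let $\bar P$ be its average over uniform $v'\in\{\pm1\}^m$. Jensen's inequality, followed by \eqref{eq:reverse} for each factor in \eqref{eq:rect}, gives for every transcript
\[
\ln\bar P(\Pi)\ge\E_{v'\sim\Ns_{1/100}(v)}\ln P'_{v'}(\Pi)-10^{-4}m\ge\tfrac1p\ln P_v(\Pi)-10^{-4}m .
\]
Therefore
\[
I(v;\Pi)\le\E\ln\frac{P_v(\Pi)}{\bar P(\Pi)}\le10^{-4}m+\Big(\frac1p-1\Big)\E\ln\frac1{P_v(\Pi)}.
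\]
The last expectation is a conditional entropy of $\Pi$, hence at most $b$. Finally, $1/p-1\le64s^2$.
\end{proof}

A key has only $\log_2K$ bits, so an information bound does not by itself stop the agents from computing it. The next lemma rules this out. Call a probability vector $\mu$ on $V$ a \emph{product posterior} if $\mu(v)\propto\prod_{i=1}^N\Ns_\rho(v)(A_i)$ for some $\rho\le\rho_0$ and some nonempty sets $A_i$.

\begin{lemma}\label{lem:hash}
There is a map $\key:V\to[K]$ such that, for every product posterior $\mu$ and every $k\in[K]$,
\[
\mu\{v:\key(v)=k,\ \mu(v)\le e^{-m/20}\}\le8/K .
\]
In particular, $\Pr(\key(v)=k)\le8/K$ when $v$ is uniform on $V$.
\end{lemma}
\begin{proof}
For $x\in\{\pm1\}^m$, let $\mathcal L_x(v)=\prod_l(1+\rho_0x_lv_l)\in[e^{-2\rho_0m},e^{\rho_0m}]$. A sample of $\Ns_\rho(v)$ can be obtained by adding noise to a sample of $\Ns_{\rho_0}(v)$. Hence each function $v\mapsto\Ns_\rho(v)(A_i)$ is proportional to a convex combination of the $\mathcal L_x$.

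Draw $M_0=\lceil4mN^2e^{6\rho_0m}\rceil$ terms independently from this combination. By Hoeffding's inequality and a union bound, their average has relative error at most $1/(2N)$ at all $v$, except with probability $2^{m+1}e^{-2m}<1$. Choose such an average for each factor, multiply, and normalize. Every product posterior is then within a factor $4$, pointwise, of a member $\nu$ of one fixed family of at most $2^{mM_0N}$ probability vectors.

Now choose the values $\key(v)$ independently and uniformly. For fixed $\nu$ and $k$, Hoeffding's inequality gives
\[
\Pr\big(\nu\{v:\key(v)=k,\ \nu(v)\le4e^{-m/20}\}>2/K\big)\le\exp\big(-e^{m/20}/(2K^2)\big).
\]
By \eqref{eq:params}, $e^{m/20}/K^2\ge e^{0.048m}$, while the logarithm of the number of pairs $(\nu,k)$ is at most $Cm^2e^{0.009m}$. Some map therefore avoids all these events. Comparing $\mu$ with $\nu$ proves the inequality. The uniform law is a product posterior with masses at most $e^{-m/8}$, which gives the last statement.
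\end{proof}

We fix this map and make it public.

\begin{lemma}\label{lem:onekey}
Let $v$ be uniform on $V$, let $\rho\le\rho_0$, and let $b\le\infty$ satisfy $\rho^2\min\{b,Nm\}\le10^{-9}m$. Suppose the agents hold independent inputs from $\Ns_\rho(v)$ and upload at most $b$ bits. Each agent then privately lists at most $K/(800N)$ keys. The probability that some list contains $\key(v)$ is at most $0.06$.
\end{lemma}
\begin{proof}
We may fix all coins. Lemma~\ref{lem:capacity}, or the bound $I(v;X_1,\dots,X_N)\le Nm\rho^2$, gives $I(v;\Pi)\le m/1000$. Call $v$ \emph{heavy} if $\Pr(v\mid\Pi)>e^{-m/16}$. Given $\Pi$, at most $e^{m/16}$ words are heavy. Fano's inequality for lists yields
\[
\Pr(v\text{ is heavy})\le\frac{I(v;\Pi)+\ln2}{m/8-m/16}\le0.05 .
\]
Given $(\Pi,X_i)$, the law of $v$ is a product posterior, with $A_i$ replaced by $\{X_i\}$. For $x\in A_i$, the probability $\Pr(X_i=x\mid v,\Pi)$ is within a factor $e^{3\rho_0m}$ of the uniform probability on $A_i$. By Bayes' rule, a word that is not heavy satisfies
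\[
\Pr(v\mid\Pi,X_i)\le e^{6\rho_0m}e^{-m/16}\le e^{-m/20}.
\]
The list of agent $i$ is a function of $(\Pi,X_i)$. By Lemma~\ref{lem:hash}, the probability that it contains $\key(v)$ while $v$ is not heavy is at most $1/(100N)$. Summing over the agents finishes the proof.
\end{proof}

An agent will hold many weak samples. They can be simulated from a single stronger one.

\begin{lemma}\label{lem:merge}
Let $u\ge1$ and $2\xi\sqrt{2nu}\le\rho\le1$. A randomized map, independent of $v$, turns one sample of $\Ns_\rho(v)$ into a tuple whose law is within total variation distance $me^{-u}$ of $\Ns_\xi(v)^{\otimes n}$.
\end{lemma}
\begin{proof}
It suffices to treat one coordinate, so let $v=\pm1$. A string $z\in\{\pm1\}^n$ with sum $\Sigma$ has probability $\bar P(z)(1+v\phi(z))$, where $\bar P$ is the average of the two laws and $\phi(z)=\tanh(\Sigma\operatorname{artanh}\xi)$. Note that $|\phi|\le\xi|\Sigma|$. Given the input $X=\pm1$, output $z$ with probability
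\[
\bar P(z)\big(1+X\phi(z)\mathbf 1\{|\phi(z)|\le\rho\}/\rho\big).
\]
This is a probability law because $\bar P$ is even and $\phi$ is odd. As $\E X=\rho v$, the total variation error is at most $\frac12\bar P(|\Sigma|>2\sqrt{2nu})$. Under either law, $|\E\Sigma|=n\xi\le\sqrt{2nu}$. Hoeffding's inequality bounds the error by $e^{-u}$.
\end{proof}

\subsubsection{A chain of keys}

The \emph{key game} has a bias $\xi\le1/T$. Words $v_1,\dots,v_T$ are drawn independently and uniformly from $V$, and $k_j=\key(v_j)$. In each slot, each agent first asks, adaptively and in private, up to $3200q$ questions of the form ``is $k_j=k$?''. It may then draw one fresh sample from $\Ns_\xi(v_j)$ for a single $j$, provided that $j=1$ or that it has just received a ``yes'' about $k_{j-1}$. Communication is as in Section~III. The agents win if one of them receives a ``yes'' about $k_T$.

\begin{lemma}\label{lem:game}
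Suppose a strategy with $t\le2d^3$ slots and $B$ uploaded bits wins with probability at least $2/3$. Then $t\ge T$. If also $t\le cT^3/\Lambda$, then $Nt\ge cT^3/\Lambda$ and $tB\ge cmT^4/\Lambda$.
\end{lemma}
\begin{proof}
Each agent asks at most $6400qd^3\le K/(800N)$ questions. For quotas $\bar t,\bar b\le\infty$, divide the play into consecutive stages $1,\dots,T+1$. Stage $j\le T$ ends at the earliest of the following moments:
\begin{itemize}
\item[(a)] the end of a slot with a ``yes'' about $k_j$;
\item[(b)] the end of the $\bar t$-th slot of the stage;
\item[(c)] the upload of the $\bar b$-th bit of the stage.
\end{itemize}
Modify the game so that questions about $k_j$ asked before stage $j$ are answered ``no''. In the modified game, the play up to such a question does not depend on $v_j$. By Lemma~\ref{lem:hash} and a union bound, the two games differ with probability at most $0.01$. In the modified game, a win implies that stages $1,\dots,T$ all end. With $\bar t=\bar b=\infty$, at most one stage ends per slot. Hence $t\ge T$.

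Next take $\bar t=\lceil4t/T\rceil$ and
\[
\rho=\frac2T\sqrt{2(\bar t+1)\ln(100Nm)},\qquad\text{so that}\qquad\rho^2\le\frac{C\Lambda t}{T^3}.
\]
The hypothesis on $t$ gives $\rho\le\rho_0$. Let $\bar b$ satisfy $\rho^2\min\{\bar b,Nm\}\le10^{-9}m$. We claim that each stage $j$ ends by (a) with probability at most $0.1$.

Draw every agent's samples in advance. Condition on all coins, on $v_1,\dots,v_{j-1}$, and on all samples of these words. This determines whether stage $j$ is reached. It also determines the play before that stage, except for one sample of $v_j$ that an agent may have drawn at the very end of stage $j-1$ and has not yet used. The word $v_j$ is still uniform, and each agent sees at most $\bar t+1$ samples of it by the end of stage $j$.

Simulate stage $j$ while answering ``no'' to all questions about $k_j$, and let each agent list the values of $k_j$ that it asks about. The stage ends by (a) only if one of these lists contains $k_j$. By Lemma~\ref{lem:merge}, the agents can run the simulation from one sample of $\Ns_\rho(v_j)$ each, with total error $0.01$. Lemma~\ref{lem:onekey} now proves the claim.

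By Markov's inequality, the probability that at least $T/2$ stages end by (a) is at most $0.2$. At most $T/4$ stages end by (b), and at most $B/\bar b$ end by (c). If $B/\bar b\le T/4$, the strategy therefore wins with probability at most $0.21$, a contradiction. So $\bar b=\infty$ cannot be admissible, which means $N\rho^2>10^{-9}$. The choice $\bar b=\lfloor10^{-9}m/\rho^2\rfloor\ge1$ is admissible, so $B>\bar bT/4$. Substituting the bound on $\rho^2$ gives both conclusions.
\end{proof}

\subsubsection{An objective whose stationary points reveal the last key}

The variables are a block $x\in\R^m$, which is reused for every word, and short blocks $y_1,\dots,y_T\in\R^q$, which store the keys. Gradients and Hessians refer to the normalized inner products, with different blocks orthogonal. Thus $\avg_lg_l(x_l)$ has gradient $(g_l'(x_l))_l$ and Hessian $\mathrm{diag}(g_l''(x_l))$. Scalar functions and products of vectors act coordinatewise. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$.

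Given phases $\varphi^1,\dots,\varphi^K\in\R^q$, define for $y\in\R^q$
\begin{align*}
U_k(y)&=\avg_l\cos(y_l-\varphi^k_l), &
A^\pm_k(y)&=\avg_l\exp\big(40(\pm\cos(y_l-\varphi^k_l)-1)\big),\\
O_k(y)&=\chi\big(2-400|\nabla U_k(y)|^2\big), &
W_k(y)&=\chi\big(A^+_k(y)-\tfrac15\big)-\chi\big(A^-_k(y)-\tfrac15\big).
\end{align*}
The function $O_k$ detects the critical points of $U_k$, including minima and saddles. The function $W_k$ reinforces the gradient of $U_k$ around them. Both are $2\pi$-periodic in each coordinate, are bounded by $1$ in absolute value, and have gradients and Hessians bounded by $C$. Say that $k$ is \emph{near} $y$ if $\max\{A_k^+(y),A_k^-(y)\}>1/5$.

\begin{lemma}\label{lem:wells}
The phases can be chosen so that the following hold for all $y$ and $k$.
\begin{itemize}
\item[(i)] At most $3200$ keys are near $y$. If $k$ is not near $y$, then $W_k(y)=O_k(y)=0$.
\item[(ii)] $\nabla W_k(y)=\varsigma\,\nabla U_k(y)$ for a vector $\varsigma$ with nonnegative entries.
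\item[(iii)] If $0<O_k(y)<1$, then $|\nabla W_k(y)|\ge c$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw all phases independently and uniformly from $[0,2\pi)$. Since $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$, we have $\E A_k^\pm(y)\le\sqrt{\pi/320}<0.1$. For fixed $y$, Hoeffding's inequality gives
\[
\Pr\big(\max\nolimits_\pm A^\pm_k(y)>0.15\big)\le2e^{-q/200}\le e^{-q/400}/K .
\]
The functions $A^\pm_k$ are $40$-Lipschitz in the maximum norm, and the torus has a $(1/800)$-net in that norm with at most $e^{8q}$ points. The probability that $3201$ keys exceed $0.15$ at some net point is at most $e^{8q-3201q/400}<1$. This gives the first statement in (i).

If $O_k(y)>0$, then $|\nabla U_k|^2=\avg_l\sin^2(y_l-\varphi_l^k)<1/200$. Using $1-|\cos u|\le\sin^2u$, we get
\begin{equation}\label{eq:Asum}
A_k^++A_k^-\ge1-40|\nabla U_k|^2>0.8 .
\end{equation}
So $k$ is near $y$. The statement about $W_k$ is immediate, and (i) follows.

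Differentiation gives (ii), with
\[
\varsigma_l=40\sum\nolimits_\pm\chi'\big(A_k^\pm-\tfrac15\big)\exp\big(40(\pm\cos(y_l-\varphi^k_l)-1)\big).
\]
In case (iii), one of $A_k^\pm$ lies in $[0.4,1]$ by \eqref{eq:Asum}. Hence $\varsigma_l\ge40e^{-80}\min_{[0.2,0.8]}\chi'$ for all $l$. Also $|\nabla U_k|>1/20$, because $O_k<1$.
\end{proof}

For the long block, define
\[
\psi(x)=\omega\sin(x/\omega),\qquad z(x)=\psi(x)\cos(x/\omega),\qquad
Q(x,y)=\sum_{v\in V}\chi\big(2-16|z(x)-v|^2\big)\,U_{\key(v)}(y).
\]
The function $Q$ is a public decoder. Codewords are at distance at least $1$, so the summands have disjoint supports, and $Q(x,\cdot)=U_{\key(v)}$ whenever $|z(x)-v|\le1/4$. The scalar function $z$ satisfies $|z|\le\omega/2$, $|z'|\le1$ and $|z''|\le2/\omega$. Thus $|z(x)-v|^2$ has a bounded Hessian everywhere, and a bounded gradient on the support of its summand. It follows that $|Q|\le1$ and that the gradient and Hessian of $Q$ are bounded by $C$.

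A binary search selects the word that acts on $x$. Take the complete binary search tree with internal nodes $1,\dots,T$ and leaves $1,\dots,T+1$, both in left-to-right order. The path to leaf $j$ turns right at node $j-1$ if $j>1$, and turns left at node $j$ if $j\le T$. Let $\tilde W_i:\R^q\to\R$ and $\tilde O_i:\R^q\to[0,1]$ be smooth functions whose values and gradients are everywhere within $\delta$ of those of $W_{k_i}$ and $O_{k_i}$. Consider the walk that turns right at node $i$ with probability $\tilde O_i(y_i)$, and let $\Gamma_j$ be the probability that it ends at leaf $j$. Define
\begin{equation}\label{eq:F}
F=\sum_{j=1}^T\tilde W_j(y_j)+\eta\,\omega^2\avg_l\cos(x_l/\omega)
+\eta\sum_{j=1}^T\Gamma_j\Big[\langle v_j,\psi(x)\rangle+\eta\,Q(x,y_j)\Big].
\end{equation}

\begin{lemma}\label{lem:landscape}
There is an absolute constant $\eta\in(0,1/2)$ with the following property. If $q\delta\le\eta^3$, then $k_T$ is near $y_T$ at every point where $|\nabla F|\le\eta^3$.
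\end{lemma}
\begin{proof}
Consider such a point, and take $\eta$ sufficiently small. The gradient in $x$ gives
\begin{equation}\label{eq:gradx}
\Big|\psi(x)-\cos(x/\omega)\sum\nolimits_{j\le T}\Gamma_jv_j\Big|\le C\eta .
\end{equation}
Hence $|\psi(x)|\le2$, and every bracket in \eqref{eq:F} is at most $3$ in absolute value.

The last sum in \eqref{eq:F} is affine in the number $\tilde O_i(y_i)$. Its slope $b_i$ is the probability of reaching node $i$ times a difference of two averages of brackets, where leaf $T+1$ contributes $0$. So $|b_i|\le6$. Writing $W,O$ for $W_{k_i},O_{k_i}$, the gradient in $y_i$ gives
\begin{equation}\label{eq:grady}
\big|\nabla W(y_i)+\eta b_i\nabla O(y_i)+\eta^2\Gamma_i\nabla_yQ(x,y_i)\big|\le\eta^3+2\delta\le3\eta^3 .
\end{equation}
In particular, $|\nabla W(y_i)|\le C\eta$. By Lemma~\ref{lem:wells}(iii), $O_{k_i}(y_i)\in\{0,1\}$ for every $i$. These are extreme values, so $\nabla O_{k_i}(y_i)=0$.

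The walk driven by the exact values $O_{k_i}(y_i)$ is therefore deterministic. Let $j$ be its leaf. The depth of the tree is at most $q$, so $\Gamma_j\ge1-q\delta\ge1-\eta^3$. If $j=T+1$, then $O_{k_T}(y_T)=1$, and Lemma~\ref{lem:wells}(i) finishes the proof.

Suppose instead that $j\le T$, so that $O_{k_j}(y_j)=0$. Then \eqref{eq:gradx} gives $|\psi(x)-\cos(x/\omega)v_j|\le1/8$. The identity
\[
z(x)-v_j=\cos(x/\omega)\big(\psi(x)-\cos(x/\omega)v_j\big)-\sin^2(x/\omega)\,v_j
\]
yields $|z(x)-v_j|\le1/8+|\psi(x)|/\omega\le1/4$. Hence $Q(x,\cdot)=U_{k_j}$. By Lemma~\ref{lem:wells}(ii), the left side of \eqref{eq:grady} for $i=j$ equals
\[
\big|(\varsigma+\eta^2\Gamma_j)\nabla U_{k_j}(y_j)\big|\ge\frac{\eta^2}2|\nabla U_{k_j}(y_j)|\ge\frac{\eta^2}{2\sqrt{200}} .
\]
This exceeds $3\eta^3$, a contradiction.
\end{proof}

\subsubsection{Realization as an MDP}

The actions are $\pm1$. Each state is labelled with a \emph{feature} $g$, and the policy plays an action with mean $g/2$. The possible features are
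\begin{equation}\label{eq:features}
0,\quad\cos(y_{j,l}/\omega),\quad\sin(y_{j,l}/\omega),\quad\avg_l\cos(x_l/\omega),\quad
Q(x,y_j)/\omega^2,\quad\langle X,\sin(x/\omega)\rangle,
\end{equation}
for $j\in[T]$, $l\in[q]$ and $X\in\{\pm1\}^m$. They lie in $[-1,1]$, with gradients at most $C\sqrt q/\omega$ and Hessians at most $Cq/\omega^2$. The policy parameter is
\[
\theta=\frac q{\beta\omega}\Big(\frac x{\sqrt m},\frac{y_1}{\sqrt q},\dots,\frac{y_T}{\sqrt q}\Big)\in\R^d .
\]
As a function of $\theta$, $\log\pi_\theta$ has gradient at most $C\beta/\sqrt q$ and Hessian at most $C\beta^2/q$. So Assumption~\ref{as:policy} holds. The policy class does not depend on the secret words.

A single action says little about $y_j$, but over an episode the environment can estimate $y_j$ accurately. This is the source of the dependence on $H$. Put $n=\lfloor H/3\rfloor$ and $n_0=\lfloor n/(2q^2)\rfloor$. To \emph{measure} a block $y$, the environment requests, for each $l\in[q]$, $n_0$ actions with feature $\cos(y_l/\omega)$ and $n_0$ actions with feature $\sin(y_l/\omega)$. Let $\hat\mu_l\in\R^2$ be twice the pair of empirical means, and let $\hat y_l=\omega\arg\hat\mu_l$. Since $\omega$ is an integer, $\hat y_l$ is well defined modulo $2\pi$; we set $\arg0=0$. For $g\in\{W_k,O_k\}$, put
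\[
\Phi_g(\hat\mu)=g(\hat y)\prod\nolimits_{l=1}^q\chi(4\|\hat\mu_l\|-1).
\]

\begin{lemma}\label{lem:measure}
The value and gradient of $y\mapsto\E\,\Phi_g(\hat\mu)$ are everywhere within $C/q^2$ of those of $g$.
\end{lemma}
\begin{proof}
The function $\Phi_g$ is smooth on $\R^{2q}$. Its first partial derivatives are at most $C\omega$, and its second partial derivatives are at most $C\omega^2$. At $\mu=\E\hat\mu$, where $\mu_l=(\cos(y_l/\omega),\sin(y_l/\omega))$, it equals $g(y)$. Since $\E\|\hat\mu-\mu\|_1\le Cq/\sqrt{n_0}$, the values differ by at most $Cq\omega/\sqrt{n_0}$.

For the gradient we use the usual derivative formula for Bernstein polynomials. The expectation is affine in the mean of each action. Hence its derivative with respect to a scalar coordinate $\mu^{(i)}$ of $\mu$ is
\[
\frac{n_0}4\,\E\big[\Phi_g|_{a=1}-\Phi_g|_{a=-1}\big]=\E\,\partial_i\Phi_g(\tilde\mu).
\]
Here $a$ is one of the $n_0$ actions for that coordinate, and $\tilde\mu$ is obtained from $\hat\mu$ by replacing $a$ with a uniform variable on $[-1,1]$. This derivative is within $Cq\omega^2/\sqrt{n_0}$ of $\partial_i\Phi_g(\mu)$. The chain rule contributes a factor $C/\omega$, and the normalized gradient is $q$ times the vector of partial derivatives. The error is thus at most $Cq^2\omega/\sqrt{n_0}\le Cq^3\omega/\sqrt H\le C/q^2$.
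\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The family.} There is one MDP for each $(v_1,\dots,v_T)\in V^T$. During the first $2n$ steps, the environment computes a number $Y\in[-1,1]$. It then moves to an absorbing winning state with probability $(1+Y)/2$, and otherwise to an absorbing losing state. The winning state pays $R_{\max}$ per step, and all other rewards are $0$.

A \emph{search} walks down the binary tree. At node $i$, it measures $y_i$ and turns right with probability $\Phi_{O_{k_i}}(\hat\mu)$. This takes at most $2q^2n_0\le n$ steps. Put $\xi=2\eta\omega q/(T\sqrt n)\le1/T$. Each episode runs one of four modes, chosen uniformly.
\begin{enumerate}
\item Choose $j\in[T]$ uniformly, measure $y_j$, and set $Y=\Phi_{W_{k_j}}(\hat\mu)$.
\item Request one action $a$ with feature $\avg_l\cos(x_l/\omega)$, and set $Y=2\eta\omega^2a/T$.
\item Search for a leaf $j$. Request one action $a$ with feature $Q(x,y_j)/\omega^2$, and set $Y=2\eta^2\omega^2a/T$.
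\item Search for a leaf $j$, and draw $X\sim\Ns_\xi(v_j)$. Request $n$ actions $a_1,\dots,a_n$ with feature $\langle X,\sin(x/\omega)\rangle$. Let $Y$ be $Y^\circ=\sum_ha_h/(q\sqrt n)$, clipped to $[-1,1]$.
\end{enumerate}
If a search ends at leaf $T+1$, the mode stops with $Y=0$. Unused steps have feature $0$. In modes 2 and 3, $|Y|\le1$ because $T\ge\omega^2$. Before absorption, the state records the step number, the mode, the chosen index, the past actions and turns, and $X$ once it is drawn. This record determines the current feature. We obtain finite MDPs that differ only in their transition probabilities.

\emph{Stationary policies.} Take $\tilde W_j=\E\,\Phi_{W_{k_j}}$ and $\tilde O_j=\E\,\Phi_{O_{k_j}}$. By Lemma~\ref{lem:measure}, $q\delta\le C/q\le\eta^3$. Under $\pi_\theta$, a search ends at leaf $j$ with probability $\Gamma_j$. With $Y^\circ$ in place of $Y$ in mode 4, the means of the four modes are
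\[
\frac1T\sum_j\tilde W_j(y_j),\qquad\frac{\eta\omega^2}T\avg_l\cos(x_l/\omega),\qquad
\frac{\eta^2}T\sum_j\Gamma_jQ(x,y_j),\qquad\frac\eta T\sum_j\Gamma_j\langle v_j,\psi(x)\rangle .
\]
They add up to $F/T$. Therefore
\[
J=(H-2n)R_{\max}\Big(\frac12+\frac{F+\mathcal E}{8T}\Big),\qquad
\mathcal E\doteq T\,\E[Y-Y^\circ\mid\text{mode 4}].
\]
To bound $\mathcal E$, let $g=\langle X,\sin(x/\omega)\rangle$. By Hoeffding's inequality, each of the bounds
\[
|g|\le\xi+\frac q{2\sqrt m},\qquad\Big|\sum\nolimits_ha_h-\frac{ng}2\Big|\le\frac{q\sqrt n}2
\]
fails with probability at most $2e^{-q^2/8}$. Since $m\ge n$ and $\xi\le1/\sqrt n$, together they imply $|Y^\circ|\le1$. We always have $|Y-Y^\circ|\le\sqrt n$, and the score of a trajectory in the variables $(x,y_1,\dots,y_T)$ is at most $CH\sqrt q$. The policy gradient formula and $T,H\le d\le e^q$ give
\[
|\nabla\mathcal E|\le CTH^{3/2}\sqrt q\,e^{-q^2/8}\le1/q .
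\]
Returning to $\theta$, and using $\omega\ge\sqrt H/(2q^5)$ and $T\le\kappa/q^7$, we find
\[
\|\nabla_\theta J\|\ge\frac{\beta\omega}q\cdot\frac{HR_{\max}}{24T}\,|\nabla F+\nabla\mathcal E|
\ge\frac{q\sqrt\epsilon}{48}\,|\nabla F+\nabla\mathcal E| .
\]
Every $\epsilon$-FOSP thus has $|\nabla F|\le49/q\le\eta^3$. By Lemma~\ref{lem:landscape}, $k_T$ is near its block $y_T$.

\emph{Reduction to the key game.} However an agent chooses its actions, it can simulate an episode exactly within one slot of the key game. After a measurement of block $i$, it asks whether $k_i$ is one of the at most $3200$ keys near $\hat y$. If all answers are ``no'', then $\Phi_{W_{k_i}}(\hat\mu)=\Phi_{O_{k_i}}(\hat\mu)=0$ by Lemma~\ref{lem:wells}(i). Otherwise the agent knows $k_i$ and can compute both numbers. An episode contains at most $q$ measurements. The only other use of the secrets is the sample $X$, which is drawn after all measurements. A search reaches a leaf $j>1$ only by turning right at node $j-1$, which requires a ``yes'' about $k_{j-1}$. The game therefore allows this sample.

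Now let a $(t,B)$-protocol succeed on the whole family. If $t>\kappa^3/\lambda$, there is nothing to prove. Otherwise, simulate the protocol in the key game, and add one slot in which an agent asks about all keys near the block $y_T$ of $\hat\theta$. This strategy wins with probability at least $2/3$, using $t+1\le2d^3$ slots and $B$ bits. Lemma~\ref{lem:game} gives $t+1\ge T$, so $t\ge1$. Since $T\ge c\kappa/\Lambda^7$, we also have $t+1\le2t\le cT^3/\Lambda$ when $C_1$ is large. The lemma then yields
\[
t\ge\frac{c\kappa}{\Lambda^7},\qquad Nt\ge\frac{c\kappa^3}{\Lambda^{22}},\qquad tB\ge\frac{cd\kappa^4}{\Lambda^{29}},
\]
which proves the theorem.
\end{proof}

\section{Conclusion}

For smooth policy classes in high dimension, parallel interaction time and uploaded bits obey $tB=\tilde\Theta(d\kappa^4)$ over the whole range of possible speedups, and \alg{} attains this frontier. The lower bound is a worst-case statement. Its policy class contains a decoder of exponential size, it needs a horizon that is at least polylogarithmic, and we have not optimized its logarithmic factors. It makes no claim about classes whose importance weights have constant variance across all pairs of policies. It also counts bits and does not show that the number of rounds of \alg{} is optimal. A natural next question is which frontier holds for policies represented by networks of polynomial size.

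\end{document}
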